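\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Pn}{\mathbb{P}_n}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{document}

\title{\bf Proximal mediation analysis without complete proxies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proximal methods identify natural direct and indirect effects under unmeasured confounding from two proxies, each of which must in effect be as rich as the confounder. Available proxies are often coarse survey items, whilst the confounder is a continuous trait. We show that the mediator can supply what the proxies lack. Used together with an informative mediator, a single binary outcome proxy can replace the outcome bridge functions for a continuous confounder with nonlinear effects, and the identifying equations remain linear. The residual of these equations is observable. Given a norm bound on a new `mediator bridge', it bounds the remaining confounding bias, whatever the quality of the treatment proxy. Convex programming then yields confidence intervals that are valid in finite samples with no completeness assumption on either proxy, and that adapt to the information the proxies carry. In analytic models, a treatment proxy with of the order of $\log n$ categories can give intervals of length $n^{-1/2}$, and no smaller order will do.
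\end{abstract}

\section{Introduction}

Natural direct and indirect effects split the effect of a treatment into a part that operates through a mediator and a part that does not \citep{robins1992,pearl2001}. Their classical identification requires all confounders to be measured. Building on the proximal approach to total effects \citep{miao2018,cui2024}, \citet{dukes2023} showed that an unmeasured confounder $U$ can be tolerated if one observes a treatment proxy $Z$ and an outcome proxy $W$. Their results have since been extended to path-specific effects and to treatment-induced confounding \citep{bai2026,wu2026,zhang2026}.

These results ask a great deal of the proxies. One must be complete for $U$, and the other must support confounding bridge functions. If $U$ is continuous then no categorical proxy is complete. If $W$ is binary, then an outcome bridge exists only when the outcome regression is affine in the conditional mean of $W$ given $U$. Moreover, completeness cannot in general be established by a test \citep{canay2013}. The Job Corps analysis of \citet{dukes2023} shows the difficulty: the confounder is motivation, and the proxies are four survey items. The mediator in that study, the percentage of weeks employed, is measured much more finely. It also depends on the confounder, which is one reason why adjustment was needed.

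In this work, we use that dependence. We first show that, with a binary $W$, the treatment bridge equations of \citet{dukes2023} extend to an infinite linear system that identifies the mediation functional when the mediator is complete for $U$. If $Z$ is coarse, the system will generally have no solution. Our main result is that the extent to which any set of weights fails to solve it, which depends only on the observed data, bounds the confounding bias of those weights. The bound requires a norm bound on a `mediator bridge', but nothing about the relevance of $Z$. It leads to finite-sample confidence intervals, obtained by convex programming. Their length tends to zero when $Z$ is complete and the bridge is exact. In smooth models it is of order $n^{-1/2}$ if $Z$ has additive ordinary smooth error of unknown law. In analytic models it is of order $n^{-1/2}+3^{-k}$ if $Z$ is a score with $k+1$ levels, and we prove that no proxy with $k$ levels allows faster than exponential decay in $k$.

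The closest earlier work on identification uses three conditionally independent measurements of a latent variable \citep{kruskal1977,hu2008,kuroki2014}. In particular, \citet{deaner2023} gives causal identification arguments in which one measurement may be binary and the other two are complete. That approach rests on a spectral decomposition, and is usually viewed as an alternative to bridge equations \citep{guo2025}. The estimating equations that \citet{guo2026} derive for it are constructed for latent variables with finite support. We use no spectral decomposition, and our bounds do not require the latent law to be identified. \citet{ghassami2023} give bounds without completeness by a different route.

We borrow two further ideas. Generating successive moments of a latent variable from an unbiased measurement goes back to work on classical measurement error \citep{hausman1991,schennach2004}. Choosing weights to minimise worst-case bias plus noise is due to the literature on minimax linear estimation \citep{donoho1994,armstrong2018,hirshberg2021}; related norm bounds appear in proximal inference in \citet{deaner2018} and \citet{kallus2021}. As far as we are aware, what is new is the linear representation that makes these tools available with a binary outcome proxy, together with the resulting theory for incomplete proxies.

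\section{Nonparametric identification of the mediation functional}

\subsection{Preliminaries}

We observe $n$ independent copies of $O=(X,Z,W,A,M,Y)$, where $A$ is a binary treatment, $M$ a mediator, $Y$ an outcome with $|Y|\le 1$, and $X$ a vector of covariates. The outcome proxy $W$ takes values in $[-1,1]^d$. The leading case is a binary proxy coded as $\pm1$; a proxy with $d+1$ categories can be coded by $d$ indicators. The target is the mediation functional $\psi=E[Y\{1,M(0)\}]$. Write
\[
r_1=E(Y\mid U,A=1,M,X),\qquad r_0=E(r_1\mid U,A=0,X),\qquad S=E(W\mid U,X).
\]
The following assumption is in force throughout.

\begin{assumption}\label{causal}
(Causal model):
\begin{enumerate}
\item $0<Pr(A=1\mid U,X)<1$, and $M$ has a conditional density $f(m\mid U,A,X)$ that is positive on its range.
\item $\psi=E(r_0)$.
\item $Z\indep Y\mid U,A,M,X$; \ $Z\indep (W,M)\mid U,A,X$; \ and $W\indep (A,M)\mid U,X$.
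\end{enumerate}
\end{assumption}

These statements follow from Assumptions 1--5 of \citet{dukes2023}: consistency, positivity, exchangeability and cross-world independence given $(U,X)$, and the exclusion restrictions on the proxies. They allow $Z$ to cause or be caused by $A$, and $W$ to cause $Y$. They also imply that $Z$, $W$ and $M$ are mutually independent given $(U,A,X)$. The mediator is thus already a third measurement of $U$, and we need no further exclusion restriction.

Were $U$ observed, one could use the weights
\[
\omega_0=\frac{1}{Pr(A=0\mid U,X)},\qquad
\omega_1=\frac{f(M\mid U,A=0,X)}{Pr(A=1\mid U,X)f(M\mid U,A=1,X)},
\]
which satisfy
\begin{equation}\label{latbal}
E\{A\omega_1-(1-A)\omega_0\mid U,M,X\}=0,\qquad E\{(1-A)\omega_0-1\mid U,X\}=0.
\end{equation}
We focus on $\psi$. Replacing $A$ and $1-A$ by $I(A=a)$ and $I(A=a')$ gives the same identification formula, bias bound and interval for each $E[Y\{a,M(a')\}]$, including when $a=a'$, and hence for total and natural effects.

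\subsection{A mediation formula with a binary proxy}

\begin{assumption}\label{sep}
(Separation): $r_1=\mu_1(S,M,X)$ and $r_0=\mu_0(S,X)$ for some measurable functions $\mu_1$ and $\mu_0$.
\end{assumption}

This holds for any outcome model if $u\mapsto E(W\mid U=u,X)$ is one-to-one; for example, if $U$ is scalar and a binary $W$ becomes strictly more likely as $U$ increases. By comparison, the outcome bridge functions of \citet{dukes2023} exist for a categorical $W$ only if $\mu_1$ and $\mu_0$ are affine in $S$.

\begin{assumption}\label{compM}
(Complete mediator): For $a=0,1$ and square-integrable $g$, if $E\{g(U,X)\mid A=a,M,X\}=0$ almost surely, then $g(U,X)=0$ almost surely.
\end{assumption}

\begin{theorem}\label{ladder}
Let $d=1$. Suppose that there exist square-integrable functions $b_j(z,a,x)$, $q_{0,j}(z,x)$ and $q_{1,j}(z,m,x)$ for $j=0,1,\ldots$, with $b_0=1$, such that
\begin{align}
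E\{Aq_{1,j}(Z,M,X)-(1-A)q_{0,j}(Z,X)\mid M,X\}&=0,\label{bal1}\\
E\{(1-A)q_{0,j}(Z,X)-b_j(Z,A,X)\mid X\}&=0,\label{bal0}\\
E(f_{j+1}-Wf_j\mid A=a,M,X)&=0.\label{calib}
\end{align}
Equation (\ref{calib}) is required, with $f_j$ square-integrable, for $f_j=b_j(Z,a,X)$ and $a=0,1$; for $f_j=q_{0,j}(Z,X)$ and $a=0$; and for $f_j=q_{1,j}(Z,m,X)$ and $a=1$, at each fixed $m$. Then under Assumptions \ref{causal}--\ref{compM},
\[
\psi=E\{Aq_{1,0}(Z,M,X)Y\}.
\]
Conversely, any square-integrable functions with $b_0=1$ whose conditional means given $(U,A,X)$ are $S^j$, $S^j\omega_0$ and $S^j\omega_1(U,m,X)$ respectively solve (\ref{bal1})--(\ref{calib}).
\end{theorem}

All proofs are given in the Appendix. Multiplying a function of $Z$ by $W$ multiplies its conditional mean by $S$. With a binary $W$ this can be done only once, and so the usual treatment bridge equations balance only $1$ and $S$. Equation (\ref{calib}) uses the mediator to exchange the product $Wf_j$ for a new function of $Z$ with the same conditional mean. The proxy $W$ can then be used again, and every power of $S$ is balanced in turn.

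\subsection{Bounds when neither proxy is complete}\label{bounds}

We now ask what can be learned from weights that solve (\ref{bal1})--(\ref{calib}) only approximately. We allow any $d$, and replace the powers $v^j$ by a space of test functions.

Fix separable reproducing kernel Hilbert spaces $\cF$, $\cH$, $\cK$ and $\cL$, of functions of $v\in[-1,1]^d$, of $m$, of $(z,a,x)$ and of $(m,x)$ respectively. Each has a bounded measurable kernel and contains the constants. We require that multiplication by each coordinate $v_i$ is bounded on $\cF$. Let $\delta_s\in\cF$ and $\kappa_m\in\cH$ represent evaluation at $s$ and $m$, and let $\cG=\cF\otimes\cH$. An element of $\cG\otimes\cK$ is then a $\cG$-valued function of $(z,a,x)$. Tuples carry the Hilbert direct sum norm.

A \textit{weight system} is a triple $q=(q_1,q_0,b)$ of elements of $\cG\otimes\cK$, where $q_0$ and $b$ take values in $\cF\otimes 1$. Each component defines an ordinary scalar weight, for example
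\[
\bar q_1(z,a,m,x)=\langle q_1(z,a,x),1\otimes\kappa_m\rangle .
\]
Note that $\bar q_0$ and $\bar b$ do not depend on $m$. We call $q$ \textit{admissible} if $\bar b\equiv1$. The functions in Theorem \ref{ladder} correspond to $q_{1,j}=\langle q_1,v^j\otimes\kappa_m\rangle$, and so on.

Next, consider pairs $h=(\mu,c)$, where $\mu\in\cF\otimes\cL$ and $c$ has components $c_{a,i}\in\cG\otimes\cL$ for $a=0,1$ and $i\le d$. Each defines an observable random element of $\cG$,
\begin{equation}\label{Hdef}
H(h)=\mu(v,M,X)\otimes\kappa_M+\sum_{i=1}^d(W_i-v_i)\,c_{A,i}(M,X),
\end{equation}
where $v$ denotes the argument of functions in $\cF$. We call $h$ a \textit{mediator bridge} for a function $r(U,M,X)$ if
\[
R(h,r)\equiv E\{H(h)-r\,(1\otimes\kappa_M)\mid U,A,X\}=0.
\]
To interpret this, let $d=1$ and $r=\mu(S,M,X)$. For any $v$,
\begin{equation}\label{secant}
\mu(S,M,X)=\mu(v,M,X)+(S-v)\,\frac{\mu(S,M,X)-\mu(v,M,X)}{S-v}.
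\end{equation}
In (\ref{Hdef}), $W-v$ stands in for the factor $S-v$, and a function of the mediator stands in for the slope of the secant. If $\mu$ is affine in $v$, the slope is free of $S$ and can itself be used for $c$, after multiplication by $1\otimes\kappa_M$. Then $H(h)=\mu(W,M,X)(1\otimes\kappa_M)$, which is the usual outcome bridge.

Let $\Theta$ be the Hilbert space of all $\theta=(h_1,h_0)$ in which the $\mu$-component of $h_0$ does not depend on $m$.

\begin{assumption}\label{bridge}
(Mediator bridges): For given $\Lambda>0$ and $\varepsilon\ge0$, there exists $\theta=(h_1,h_0)\in\Theta$ with $\|\theta\|\le\Lambda$ and
$E\|R(h_1,r_1)\|+E\|R(h_0,r_0)\|\le\varepsilon$.
\end{assumption}

This is a quantitative counterpart of Assumptions \ref{sep} and \ref{compM}, and replaces them from now on. It does not involve $Z$. Taking $\varepsilon>0$ allows for mediators that are themselves incomplete. Primitive conditions are given in Section \ref{rates}.

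For any weight system $q$ and any $\theta\in\Theta$, let
\begin{align*}
D(q,\theta)&=\langle(1-A)q_0-Aq_1,H(h_1)\rangle+\langle b-(1-A)q_0,H(h_0)\rangle,\\
\Delta(q)&=\sup_{\|\theta\|\le1}E\{D(q,\theta)\},
\end{align*}
with the weights evaluated at $(Z,A,X)$. We call $\Delta(q)$ the \textit{defect} of $q$. It is a seminorm in $q$ and depends only on the law of $O$. Varying the $\mu$-components of $\theta$ measures the failure of (\ref{bal1}) and (\ref{bal0}), and varying the $c$-components measures that of (\ref{calib}). Let $\Delta^*$ be the infimum of $\Delta(q)$ over admissible $q$.

Since the kernels are bounded, there is a known constant $K$ such that $|A\bar q_1Y|$, $\|(1-A)q_0-Aq_1\|$ and $\|b-(1-A)q_0\|$ are always at most $K\|q\|$, and $|D(q,\theta)|\le K\|q\|\|\theta\|$.

\begin{theorem}\label{main}
(Part 1) Under Assumptions \ref{causal} and \ref{bridge}, every admissible $q$ satisfies
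\begin{equation}\label{biasbound}
\left|\psi-E(A\bar q_1Y)\right|\le\Lambda\Delta(q)+K\varepsilon\|q\|.
\end{equation}
In particular, if $\varepsilon=0$ then the observed law determines $\psi$ up to an interval of length $2\Lambda\Delta^*$.

(Part 2) Suppose that $\cK$ and $\cH$ are dense in $L_2(Z,A,X)$ and $L_2(M)$. Suppose also that $Z$ is complete, in that $E\{g(U,A,X)\mid Z,A,X\}=0$ implies $g=0$ almost surely for square-integrable $g$. Then $\Delta^*=0$.

(Part 3) Conversely, suppose that $E\{g(S)\mid Z,A,X\}=0$ for some $g$ such that multiplication by $g$ is bounded on $\cF$. If $g(S)$ and $g(S)^2$ have mediator bridges $(g,c)$ and $(g^2,c')$, then
\[
E\{g(S)^2\}\le\sqrt2\,\|c'-gc\|\,\Delta^*.
\]
\end{theorem}

With $\varepsilon=0$, Parts 1 and 2 give point identification from a complete $Z$ and a binary $W$, even when the system in Theorem \ref{ladder} has no exact solution. However, the analyst need not assume that $Z$ is complete. By Part 3, any such function $g(S)$ that $Z$ fails to detect forces the observable quantity $\Delta^*$ to be positive, and Part 1 bounds the consequences for $\psi$.

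The role of the mediator cannot be dispensed with.

\begin{proposition}\label{nomed}
There exist two laws that satisfy Assumptions \ref{causal} and \ref{sep}, with $W$ binary, $Z$ complete, $\mu_1$ and $\mu_0$ analytic and $M$ independent of all other variables, that give the same law of $O$ and different values of $\psi$.
\end{proposition}

\section{Nonparametric inference}

\subsection{Finite-sample confidence intervals}

Let $\Pn$ denote the sample average and $\Delta_n(q)=\sup_{\|\theta\|\le1}\Pn D(q,\theta)$. For $0<\alpha<1$, define
\[
\lambda_n=K\varepsilon+\frac{K(1+\Lambda)[1+\{2\log(1/\alpha)\}^{1/2}]}{n^{1/2}},\qquad
\ell_n(q)=\Lambda\Delta_n(q)+\lambda_n\|q\|.
\]
Let $\hat q$ minimise $\ell_n$ over admissible $q$, and let $CI_n$ be the interval with half-length $\ell_n(\hat q)$ centred at the value of $\Pn(A\bar q_1Y)$ for $q=\hat q$. This is the minimisation of a convex, continuous and coercive function over a closed affine set, so a minimiser exists. Since $\Delta_n^2$ is a quadratic form, restricting $q$ to a finite-dimensional subspace gives a second-order cone programme. Such a restriction does not affect coverage.

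\begin{theorem}\label{ci}
Under Assumptions \ref{causal} and \ref{bridge}, for every $n$,
\[
Pr\left\{\left|\psi-\Pn(A\bar q_1Y)\right|\le\ell_n(q)\ \textrm{for all admissible }q\right\}\ge1-\alpha,
\]
so that $CI_n$ has coverage at least $1-\alpha$. Its expected length satisfies
\begin{equation}\label{oracle}
E|CI_n|\le2\inf_{q\ \mathrm{admissible}}\left\{\Lambda\Delta(q)+2\lambda_n\|q\|\right\}.
\end{equation}
\end{theorem}

Coverage holds whether $Z$ is continuous, binary, weak or irrelevant, and needs no numerical bound on $\omega_0$ or $\omega_1$. Neither the law of $U$ nor a measurement model is estimated. If $\varepsilon=0$, then (\ref{oracle}) gives $\limsup_n E|CI_n|\le2\Lambda\Delta^*$, so under the conditions of Theorem \ref{main} (Part 2) the interval shrinks to $\psi$.

\subsection{Continuous and categorical measurements}\label{rates}

For the rest of this section, there are no covariates, $d=1$, and we take $U=S\in[-1,1]$. The last condition is only a choice of scale when $u\mapsto E(W\mid U=u)$ is one-to-one. We assume that $\cL$, and $\cK$ within each arm, contain the Sobolev space $H^1(\mathbb{R})$ with bounded inclusion.

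We consider two kinds of measurement $T$, where $T$ may be $Z$ or $M$. Their parameters are unknown and may differ between arms. To each we attach a norm $\|\cdot\|_T$ on Hilbert-valued functions $\Gamma(u)$, and a resolution $\rho_T$.

\begin{example}{(Additive error)}\label{exadd}
Let $T=\eta(U)+\nu$, where $\nu$ is independent of $U$. For some integer $t\geq1$, $\eta$ is $t$ times continuously differentiable with non-vanishing derivative, and $|E(e^{i\xi\nu})|\ge c_\nu(1+|\xi|)^{1-t}$ with $c_\nu>0$. Let $\|\Gamma\|_T$ be the $C^t[-1,1]$ norm, and $\rho_T=0$.
\end{example}

\begin{example}{(Sum score)}\label{exscore}
Let $T$ be the average of $k$ items with values $\pm1$ that, given $(U,V)$, are independent with mean $V\zeta(U)$. Here $|\zeta|\le1$, and $V\in[0,1]$ is independent of $U$ with $Pr(V\ge1/2)\ge1/2$. The factor $V$ makes the items dependent given $U$, so they cannot be split into two valid proxies. Let $\|\Gamma\|_T$ be the infimum of $\sum_i3^i\|G_i\|$ over expansions $\Gamma(u)=\sum_{i\ge0}G_i\zeta(u)^i$, and $\rho_T=3^{-k}$.
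\end{example}

The mediator has to reproduce the slopes in (\ref{secant}),
\[
\Gamma_{j,a}(u)=E\left\{\frac{\mu_j(u,M)-\mu_j(v,M)}{u-v}\otimes\kappa_M\;\middle|\;U=u,A=a\right\},\qquad j,a\in\{0,1\},
\]
and $Z$ has to reproduce the ideal weights
\begin{equation}\label{ideal}
\delta_u\otimes\omega_1(u,\cdot),\qquad \omega_0(u)\,\delta_u\otimes1,\qquad \delta_u\otimes1 .
\end{equation}

\begin{theorem}\label{upper}
Suppose that Assumption \ref{causal} holds, and that each of $M$ and $Z$ follows Example \ref{exadd} or \ref{exscore}. Suppose that $\|\mu_j\|_{\cF\otimes\cL}$, $\|\Gamma_{j,a}\|_M$ and the $\|\cdot\|_Z$ norms of the functions (\ref{ideal}) are at most $B$ in both arms. Then Assumption \ref{bridge} holds with $\Lambda=CB$ and $\varepsilon=CB\rho_M$, and the corresponding interval satisfies
\[
E|CI_n|\le C'\left(n^{-1/2}+\rho_M+\rho_Z\right).
\]
The constants $C$ and $C'$ do not depend on $n$, on the numbers of items, or on the distribution of $U$.
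\end{theorem}

The hypotheses are smoothness conditions. In Example \ref{exadd}, $\|\Gamma_{j,a}\|_M$ is finite if the expression inside the expectation has $t$ bounded continuous derivatives in $(u,m)$. Finitely many derivatives therefore suffice when $\cF$ is a Sobolev space. In Example \ref{exscore}, it is enough that this expression has the form $\sum_{i,l}G_{il}\zeta(u)^im^l$ with $\sum 3^{i+l}\|G_{il}\|<\infty$. Indeed, $E(M^l\mid U,A)$ is a polynomial in $\zeta(U)$ of degree at most $l$, with non-negative coefficients that sum to at most one. A convenient choice for the analytic case is
\[
\cF_R=\Big\{\textstyle\sum_jg_jv^j:\ \sum_jR^{2j}g_j^2<\infty\Big\},\qquad R>1.
\]
Here $\delta_u=\sum_jR^{-2j}u^jv^j$ and $\{g(u)-g(v)\}/(u-v)=\sum_iu^iL^{i+1}g$, where the shift $Lg=\{g(v)-g(0)\}/v$ has norm $1/R$. Both are analytic in $u$ for $|u|<R$.

By Theorem \ref{upper}, the parametric rate is attained with a binary $W$ and scores $Z$ and $M$ having $O(\log n)$ levels. In that case none of the three is complete for a continuous $U$. The next result shows that the order $\log n$ cannot be reduced by any choice of treatment proxy or of procedure.

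Let $\cF=\cF_4$, and suppose that $m\mapsto\kappa_m$ has three bounded continuous derivatives. Given a conditional law $\pi$ for $Z$ given $(U,A)$, let $\mathcal{M}_\pi$ consist of the laws with this measurement model in which:
\begin{enumerate}
\item Assumptions \ref{causal}--\ref{bridge} hold with $\varepsilon=0$;
\item $W$ is binary, $U=S$ is uniform on $[-1,1]$, and $M-U$ is standard Laplace in both arms, independently of $U$;
\item $\omega_0$ and $\omega_1$ are analytic and bounded by 5 on the disc $|u|\le4$.
\end{enumerate}

\begin{theorem}\label{lower}
Fix $\Lambda>0$ and $\alpha<1/4$. There are constants $c_1,c_2>0$ such that the following holds for every $k$ and every $\pi$ under which $Z$ takes at most $k$ values. Two laws in $\mathcal{M}_\pi$ give the same law of $O$ and values of $\psi$ at least $c_1e^{-c_2k}$ apart. Moreover, any interval $I_n$ with coverage at least $1-\alpha$ on $\mathcal{M}_\pi$ satisfies
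\[
\sup_{\mathcal{M}_\pi}E|I_n|\ge c_1\left(n^{-1/2}+e^{-c_2k}\right).
\]
\end{theorem}

When $\pi$ is a sum score with $\zeta(u)=u$, the laws used in the proof satisfy the conditions of Theorem \ref{upper} with $B$ free of $k$. The two results therefore match, apart from constants and the coefficient of $k$ in the exponent.

\section{Discussion}

The exclusion restrictions of proximal mediation analysis make the mediator a measurement of the confounder. We have used this to remove the completeness requirement from both proxies, whilst keeping the linear structure of the bridge approach. One implication for study design is that a finely measured mediator can compensate for a crude negative control outcome, even if only the total effect is of interest.

An untestable assumption remains, and now concerns the mediator and the outcome regression. Proposition \ref{nomed} shows that it cannot simply be dropped. Quantitative restrictions of this kind are also to be expected for uniform inference in ill-posed problems \citep{graham2026}. In practice, $(\Lambda,\varepsilon)$ should be varied in a sensitivity analysis. Values that are too small may be refuted by the data, since the intervals in Theorem \ref{ci} must have a common point with probability at least $1-\alpha$.

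We do not claim that (\ref{biasbound}) is sharp at every observed law, and the constants in $\lambda_n$ are likely to be conservative. Numerical performance has not been studied here. The best exponent in Theorems \ref{upper} and \ref{lower}, and optimal rates for mediators with Gaussian error, are left open.

\begin{thebibliography}{99}

\bibitem[Armstrong and Koles\'ar(2018)]{armstrong2018}
Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \textit{Econometrica} \textbf{86}, 655--683.

\bibitem[Bai et al.(2026)]{bai2026}
Bai, Y., Wu, S., Sun, B. and Cui, Y. (2026). Proximal path-specific inference. arXiv:2605.09462.

\bibitem[Canay et al.(2013)]{canay2013}
Canay, I. A., Santos, A. and Shaikh, A. M. (2013). On the testability of identification in some nonparametric models with endogeneity. \textit{Econometrica} \textbf{81}, 2535--2559.

\bibitem[Cui et al.(2024)]{cui2024}
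Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. \textit{J. Am. Statist. Assoc.} \textbf{119}, 1348--1359.

\bibitem[Deaner(2018)]{deaner2018}
Deaner, B. (2018). Proxy controls and panel data. arXiv:1810.00283.

\bibitem[Deaner(2023)]{deaner2023}
Deaner, B. (2023). Controlling for latent confounding with triple proxies. arXiv:2204.13815.

\bibitem[Donoho(1994)]{donoho1994}
Donoho, D. L. (1994). Statistical estimation and optimal recovery. \textit{Ann. Statist.} \textbf{22}, 238--270.

\bibitem[Dukes et al.(2023)]{dukes2023}
Dukes, O., Shpitser, I. and Tchetgen Tchetgen, E. J. (2023). Proximal mediation analysis. \textit{Biometrika} \textbf{110}, 973--987.

\bibitem[Ghassami et al.(2023)]{ghassami2023}
Ghassami, A., Zhang, Y., Shpitser, I. and Tchetgen Tchetgen, E. (2023). Partial identification of causal effects using proxy variables. arXiv:2304.04374.

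\bibitem[Graham and Rotnitzky(2026)]{graham2026}
Graham, E. and Rotnitzky, A. (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.

\bibitem[Guo et al.(2026)]{guo2026}
Guo, H., Ghassami, A., Shpitser, I. and Ogburn, E. L. (2026). Functional estimation under proxy-based full-law identification. arXiv:2609.15899.

\bibitem[Guo et al.(2025)]{guo2025}
Guo, H., Ogburn, E. L. and Shpitser, I. (2025). Comparing two proxy methods for causal identification. arXiv:2512.00175.

\bibitem[Hausman et al.(1991)]{hausman1991}
Hausman, J. A., Newey, W. K., Ichimura, H. and Powell, J. L. (1991). Identification and estimation of polynomial errors-in-variables models. \textit{J. Econometrics} \textbf{50}, 273--295.

\bibitem[Hirshberg and Wager(2021)]{hirshberg2021}
Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \textit{Ann. Statist.} \textbf{49}, 3206--3227.

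\bibitem[Hu and Schennach(2008)]{hu2008}
Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. \textit{Econometrica} \textbf{76}, 195--216.

\bibitem[Kallus et al.(2021)]{kallus2021}
Kallus, N., Mao, X., Uehara, M. and Zhang, Z. (2021). Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029.

\bibitem[Kruskal(1977)]{kruskal1977}
Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \textit{Linear Algebra Appl.} \textbf{18}, 95--138.

\bibitem[Kuroki and Pearl(2014)]{kuroki2014}
Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. \textit{Biometrika} \textbf{101}, 423--437.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
McDiarmid, C. (1989). On the method of bounded differences. In \textit{Surveys in Combinatorics}, 148--188. Cambridge University Press.

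\bibitem[Miao et al.(2018)]{miao2018}
Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \textit{Biometrika} \textbf{105}, 987--993.

\bibitem[Pearl(2001)]{pearl2001}
Pearl, J. (2001). Direct and indirect effects. In \textit{Proc. 17th Conf. Uncertainty in Artificial Intelligence}, 411--420.

\bibitem[Robins and Greenland(1992)]{robins1992}
Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. \textit{Epidemiology} \textbf{3}, 143--155.

\bibitem[Schennach(2004)]{schennach2004}
Schennach, S. M. (2004). Estimation of nonlinear models with measurement error. \textit{Econometrica} \textbf{72}, 33--75.

\bibitem[Wu et al.(2026)]{wu2026}
Wu, S., Bai, Y. and Cui, Y. (2026). Proximal mediation analysis with hidden recanting witnesses. arXiv:2606.17600.

\bibitem[Zhang et al.(2026)]{zhang2026}
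Zhang, X., Shan, J. and Li, W. (2026). Proximal mediation analysis with unmeasured treatment-induced confounding. arXiv:2607.02901.

\end{thebibliography}

\appendix
\section*{Appendix}

Expectations of Hilbert-valued variables are Bochner integrals. The letter $C$ denotes a constant that may change from line to line.

\subsection*{Proof of Theorem \ref{ladder}}

\begin{proof}
Take any of the sequences $f_j$ in (\ref{calib}), and let $f_j^U=E(f_j\mid U,A=a,X)$. As $Z$, $W$ and $M$ are mutually independent given $(U,A,X)$, and $E(W\mid U,A,X)=S$,
\begin{equation}\label{step}
E(f_{j+1}-Wf_j\mid U,A=a,M,X)=f^U_{j+1}-Sf_j^U .
\end{equation}
The right hand side is a square-integrable function of $(U,X)$. By (\ref{calib}) and Assumption \ref{compM} it is zero, and so $f_j^U=S^jf_0^U$ almost surely.

Let $\tilde\omega_0(U,X)$ and $\tilde\omega_1(U,m,X)$ denote $f_0^U$ for $q_{0,0}$ and $q_{1,0}(\cdot,m,\cdot)$; for $b_0$ it equals one. The identity for $q_{1,j}$ holds almost surely at each fixed $m$. Because $M$ has a conditional density, Fubini's theorem shows that it also holds almost surely at $m=M$. Using $Z\indep M\mid U,A,X$, equations (\ref{bal1}) and (\ref{bal0}) become
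\begin{equation}\label{moments}
E[S^j\{A\tilde\omega_1-(1-A)\tilde\omega_0\}\mid M,X]=0,\qquad
E[S^j\{(1-A)\tilde\omega_0-1\}\mid X]=0
\end{equation}
for all $j$. A finite signed measure on $[-1,1]$ is determined by its moments. By a monotone class argument, $A\tilde\omega_1-(1-A)\tilde\omega_0$ is therefore orthogonal to every bounded function of $(S,M,X)$, and $(1-A)\tilde\omega_0-1$ to every bounded function of $(S,X)$. By Assumption \ref{sep}, these include $r_1$ and $r_0$ respectively. Hence
\begin{align*}
E(Aq_{1,0}Y)&=E(A\tilde\omega_1r_1) &&(Z\indep (M,Y)\mid U,A,X)\\
&=E\{(1-A)\tilde\omega_0r_1\} &&(\textrm{orthogonality})\\
&=E\{(1-A)\tilde\omega_0r_0\} &&(\textrm{definition of }r_0)\\
&=E(r_0)=\psi &&(\textrm{orthogonality}).
\end{align*}
For the converse, (\ref{step}) gives (\ref{calib}). Equations (\ref{bal1}) and (\ref{bal0}) reduce to (\ref{moments}) with $\tilde\omega_j=\omega_j$, which follows from (\ref{latbal}).
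\end{proof}

\subsection*{Proof of Theorem \ref{main}}

We use two lemmas. The first pairs an arbitrary weight with a bridge. The second pairs a good weight with an arbitrary element of the form (\ref{Hdef}).

\begin{lemma}\label{pair}
Let $p(Z,A,X)$ be a bounded $\cG$-valued function, $\bar p=\langle p,1\otimes\kappa_M\rangle$, and let $r(U,M,X)$ be bounded. Then for any pair $h$,
\[
E\langle p,H(h)\rangle=E(\bar p\,r)+E\langle p,R(h,r)\rangle .
\]
\end{lemma}

\begin{proof}
We have $\langle p,H(h)\rangle-\bar p\,r=\langle p,H(h)-r(1\otimes\kappa_M)\rangle$. The second argument is a function of $(U,W,A,M,X)$. Since $Z\indep(W,M)\mid U,A,X$, its conditional mean given $(Z,U,A,X)$ is $R(h,r)$.
\end{proof}

\begin{lemma}\label{approx}
Let $\tilde\omega_1(U,\cdot,X)\in\cH$ and $\tilde\omega_0(U,X)\in\mathbb{R}$ be integrable, and set
\[
\tilde q_1=\delta_S\otimes\tilde\omega_1(U,\cdot,X),\qquad \tilde q_0=\tilde\omega_0\,\delta_S\otimes1,\qquad \tilde b=\delta_S\otimes1.
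\]
For a weight system $q$, let
\begin{align*}
e={}&\sum_{j=0}^1E\|E(q_j\mid U,A,X)-\tilde q_j\|+E\|E(b\mid U,A,X)-\tilde b\|\\
&+E\{A|\tilde\omega_1(U,M,X)-\omega_1|\}+E\{(1-A)|\tilde\omega_0-\omega_0|\}.
\end{align*}
There is an admissible $q'$ with $\|q'\|\le C(1+\|q\|)$ and $\Delta(q')\le Ce$, where $C$ depends only on the four Hilbert spaces.
\end{lemma}

\begin{proof}
Obtain $q'$ by replacing $b$ with $b+(1-\bar b)\,\delta_0\otimes1$. Then $q'$ is admissible and satisfies the norm bound. Since
\[
E(1-\bar b\mid U,A,X)=\langle\tilde b-E(b\mid U,A,X),1\otimes\kappa_m\rangle
\]
for any $m$, the change increases $e$ by at most a constant factor.

Let $\theta\in\Theta$ be arbitrary with $\|\theta\|\le1$, so that $\|H(h_1)\|$ and $\|H(h_0)\|$ are at most $C$. Because $Z\indep(W,M)\mid U,A,X$, the value of $E\{D(q',\theta)\}$ is unchanged if each weight is replaced by its conditional mean given $(U,A,X)$. Replacing these means by $(\tilde q_1,\tilde q_0,\tilde b)$ changes it by at most $Ce$.

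For any $f\in\cH$ and $h=(\mu,c)$, the reproducing property gives
\[
\langle\delta_S\otimes f,H(h)\rangle=f(M)\mu(S,M,X)+\sum_i(W_i-S_i)\langle\delta_S\otimes f,c_{A,i}(M,X)\rangle .
\]
The sum has mean zero, also when $f$ depends on $(U,A,X)$, because $E(W\mid U,A,M,X)=S$. Writing $\mu_1'$ and $\mu_0'$ for the $\mu$-components of $\theta$, what remains is
\[
E[\{(1-A)\tilde\omega_0-A\tilde\omega_1\}\mu'_1(S,M,X)]+E[\{1-(1-A)\tilde\omega_0\}\mu'_0(S,X)].
\]
By (\ref{latbal}), this vanishes when $\tilde\omega_j=\omega_j$. It is therefore at most $Ce$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(Part 1) Take $\theta$ from Assumption \ref{bridge}. Applying Lemma \ref{pair} to both terms of $D(q,\theta)$ and using $\bar b=1$, we find that $E\{D(q,\theta)\}$ is within $K\varepsilon\|q\|$ of
\[
E(r_0)+E\{(1-A)\bar q_0(r_1-r_0)\}-E(A\bar q_1r_1).
\]
The first term is $\psi$. The second is zero, since $\bar q_0$ is free of $M$ and $Z\indep M\mid U,A,X$. Finally, $E(A\bar q_1r_1)=E(A\bar q_1Y)$, since $Z\indep Y\mid U,A,M,X$. Thus
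\begin{equation}\label{identity}
\left|\psi-E\{A\bar q_1Y+D(q,\theta)\}\right|\le K\varepsilon\|q\|,
\end{equation}
and (\ref{biasbound}) follows from $|E\{D(q,\theta)\}|\le\Lambda\Delta(q)$.

(Part 2) By (\ref{latbal}), $E(A\omega_1)=E\{(1-A)\omega_0\}=1$. The last two terms of $e$ can therefore be made arbitrarily small by taking $\tilde\omega_0$ bounded and $\tilde\omega_1=\sum_{i\le N}g_i(U,X)f_i(m)$, with $g_i$ bounded and $f_i\in\cH$. Here we use that indicators of rectangles span a dense subspace of $L_1$, and that $\cH$ is dense in $L_2(M)$.

With this choice fixed, $\tilde q_1$, $\tilde q_0$ and $\tilde b$ are bounded. Each is an $L_2$ limit of finite sums $\sum_iG_ig_i(U,A,X)$, with $G_i$ in $\cG$ or in $\cF\otimes1$ as appropriate. The functions $E(f\mid U,A,X)$ with $f\in\cK$ are dense in $L_2(U,A,X)$. Indeed, if $g$ is orthogonal to all of them, then $E(g\mid Z,A,X)$ is orthogonal to $\cK$ and hence zero, so $g=0$ by completeness. The remaining terms of $e$ can thus also be made arbitrarily small, and Lemma \ref{approx} gives $\Delta^*=0$.

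(Part 3) Let $q$ be admissible, and define $p$ by $\langle p,G\rangle=\langle b,gG\rangle$ for $G\in\cG$. Then $\bar p=\langle b,g\otimes\kappa_M\rangle$ is a function of $(Z,A,X)$ alone, since $b$ takes values in $\cF\otimes1$. By Lemma \ref{pair},
\[
E\langle b,gH(g,c)\rangle=E\{\bar p\,g(S)\}=0,\qquad E\langle b,H(g^2,c')\rangle=E\{g(S)^2\}.
\]
Let $c''=c'-gc$. As $H(g^2,c')-gH(g,c)=H(0,c'')$, subtraction gives $E\langle b,H(0,c'')\rangle=E\{g(S)^2\}$. Now choose $\theta$ with $h_0=(0,c'')$, and with $h_1$ equal to $(0,c'')$ in arm $0$ and zero in arm $1$. Then $D(q,\theta)=\langle b,H(0,c'')\rangle$ and $\|\theta\|\le\sqrt2\|c''\|$. Hence $E\{g(S)^2\}\le\sqrt2\|c''\|\Delta(q)$, and we take the infimum over $q$.
\end{proof}

\subsection*{Proof of Proposition \ref{nomed}}

\begin{proof}
There are no covariates, and $M$ is an independent fair coin. Given $U=u\in[-1,1]$, let $Z$, $W$ and $(A,Y)$ be independent. Let $W\in\{-1,1\}$ have mean $u$, let $Y\in\{0,1\}$ be zero when $A=0$, and let
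\[
Pr(A=1\mid u)=\frac{2+u}{4+u},\qquad Pr(Y=1\mid u,A=1)=\frac14+\frac{1}{2(2+u)}.
\]
Then $Pr(A=1,Y=1\mid u)=1/4$. Every cell probability of $(W,A,Y)$ given $u$ is thus a linear combination of $1$, $u$ and $1/(4+u)$.

The curve $\gamma(u)=\{u,1/(4+u)\}$ is strictly convex. The triangles with vertices $\gamma(-1),\gamma(0),\gamma(1)$ and $\gamma(-1),\gamma(1/2),\gamma(1)$ lie on the same side of a common edge, so their interiors meet. Choose three affinely independent points in the intersection, and let $Z$ be uniform on them. In the first law, $U$ given $Z$ is distributed on $\{-1,0,1\}$ according to the barycentric coordinates of $Z$ in the first triangle. The second law uses $\{-1,1/2,1\}$ and the second triangle.

In both laws $E\{\gamma(U)\mid Z\}=Z$, so the laws of $O$ agree. The matrix $Pr(U\mid Z)$ is invertible and $0<Pr(A=1\mid U)<1$, so $Z$ is complete in each arm. The difference between the two laws of $U$ is a non-zero signed measure on four points that annihilates $1$, $u$ and $1/(4+u)$. If it also annihilated $1/(2+u)$, it would annihilate $p(u)/\{(2+u)(4+u)\}$ for every cubic $p$, and would be zero. Hence $\psi=1/4+E\{1/(2+U)\}/2$ differs between the two laws.
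\end{proof}

\subsection*{Proof of Theorem \ref{ci}}

\begin{proof}
Take $\theta$ from Assumption \ref{bridge}. The map $q\mapsto A\bar q_1Y+D(q,\theta)$ is linear, so it equals $\langle q,\xi(O)\rangle$ for a random element with $\|\xi\|\le K_1=K(1+\Lambda)$. Let $N=\|\Pn\xi-E\xi\|$. By independence, $E(N^2)\le K_1^2/n$. Changing one observation changes $N$ by at most $2K_1/n$, so the bounded differences inequality \citep{mcdiarmid1989} gives
\[
Pr\{N>E(N)+x\}\le\exp\{-nx^2/(2K_1^2)\}.
\]
Thus $N\le\lambda_n-K\varepsilon$ with probability at least $1-\alpha$. On this event, (\ref{identity}) implies that every admissible $q$ satisfies
\[
\left|\psi-\Pn(A\bar q_1Y)\right|\le K\varepsilon\|q\|+N\|q\|+|\Pn D(q,\theta)|\le\ell_n(q).
\]
For the length, fix an admissible $q$. The map $\theta\mapsto D(q,\theta)$ is linear with norm at most $K\|q\|$. The same second moment bound gives $E\{\Delta_n(q)\}\le\Delta(q)+K\|q\|n^{-1/2}$. Therefore
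\[
E\{\ell_n(\hat q)\}\le E\{\ell_n(q)\}\le\Lambda\Delta(q)+2\lambda_n\|q\|,
\]
which proves (\ref{oracle}).
\end{proof}

\subsection*{Proof of Theorem \ref{upper}}

\begin{lemma}\label{invert}
Let $T$ follow Example \ref{exadd} or \ref{exscore}, and let $\Gamma$ take values in a separable Hilbert space $\mathcal{E}$, with $\|\Gamma\|_T<\infty$. There exists $c\in\mathcal{E}\otimes H^1(\mathbb{R})$ such that
\[
\|c\|\le C\|\Gamma\|_T,\qquad \sup_u\|E\{c(T)\mid U=u\}-\Gamma(u)\|\le\rho_T\|\Gamma\|_T .
\]
The constant depends only on $(\eta,t,c_\nu)$ in Example \ref{exadd}, and is absolute in Example \ref{exscore}.
\end{lemma}

\begin{proof}
In Example \ref{exadd}, extend $\Gamma\circ\eta^{-1}$ to a function $G\in\mathcal{E}\otimes H^t(\mathbb{R})$ with norm at most $C\|\Gamma\|_T$, by applying a bounded linear extension operator to each coordinate. With $\hat G$ its Fourier transform and $\phi(\xi)=E(e^{i\xi\nu})$, set
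\[
c(x)=\frac1{2\pi}\int e^{i\xi x}\,\frac{\hat G(\xi)}{\phi(\xi)}\,d\xi .
\]
The lower bound on $|\phi|$ and Plancherel's theorem give the norm bound. The integral converges absolutely by the Cauchy--Schwarz inequality, so Fubini's theorem gives $E[c\{\eta(u)+\nu\}]=G\{\eta(u)\}=\Gamma(u)$.

In Example \ref{exscore}, for $i\le k$ let $s_i$ be the average, over all subsets of $i$ items, of the product of those items. This is a function of $T$, with $|s_i|\le1$ and $E(s_i\mid U)=E(V^i)\zeta(U)^i$. Changing one item moves $T$ by $2/k$ and $s_i$ by at most $2i/k$. The linear interpolant of $s_i$, continued linearly to zero at $\pm2$, therefore has $H^1(\mathbb{R})$ norm at most $C(1+i)$. Choose an expansion of $\Gamma$ with $\sum_i3^i\|G_i\|\le2\|\Gamma\|_T$, and set
\[
c=\sum_{i\le k}G_i\,s_i/E(V^i).
\]
Since $E(V^i)\ge2^{-i-1}$, we have $\|c\|\le C\sum_i(1+i)2^i\|G_i\|\le C\|\Gamma\|_T$. The error is at most $\sum_{i>k}\|G_i\|\le3^{-k}\|\Gamma\|_T$.
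\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Apply Lemma \ref{invert} in arm $a$ with $T=M$ and $\Gamma=\Gamma_{j,a}$, and call the result $c_a^{(j)}$. For $h_j=(\mu_j,c^{(j)})$, identity (\ref{secant}) and $W\indep(A,M)\mid U$ give, at $U=u$ and $A=a$,
\[
R(h_j,r_j)=(u-v)\left[E\{c^{(j)}_a(M)\mid U=u,A=a\}-\Gamma_{j,a}(u)\right].
\]
Multiplication by $u-v$ is bounded on $\cG$, uniformly in $u$. Hence Assumption \ref{bridge} holds with $\Lambda=CB$ and $\varepsilon=CB\rho_M$.

Next, apply Lemma \ref{invert} in each arm with $T=Z$ to the three functions in (\ref{ideal}), taking $\mathcal{E}=\cG$ for the first and $\mathcal{E}=\cF\otimes1$ for the others. This gives a weight system with $\|q\|\le CB$ for which, in Lemma \ref{approx} with $\tilde\omega_j=\omega_j$, we have $e\le CB\rho_Z$. There is therefore an admissible $q'$ with $\|q'\|\le C(1+B)$ and $\Delta(q')\le CB\rho_Z$. Substituting $q'$ into (\ref{oracle}) completes the proof.
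\end{proof}

\subsection*{Proof of Theorem \ref{lower}}

\begin{proof}
Let $\pi_z(u)=Pr(Z=z\mid U=u,A=1)$. The polynomials of degree at most $2k+1$ form a space of dimension $2k+2$. We may therefore choose one, $p$, with $\int_{-1}^1p^2e^u\,du=1$ that satisfies the at most $2k+1$ linear constraints
\begin{equation}\label{orth}
\int_{-1}^1p(u)e^u\,du=0,\qquad \int_{-1}^1p(u)\pi_z(u)(1+wu)e^u\,du=0\quad\textrm{for all $z$ and $w=\pm1$}.
\end{equation}
The Legendre polynomial of degree $j$ is bounded by $(|u|+|u^2-1|^{1/2})^j\le9^j$ on the disc $|u|\le4$. Expanding $p$ in these polynomials shows that $|p|\le e^{C_0k}$ on the disc, for an absolute constant $C_0$. Put $\tau=e^{-C_0k}/2$ and $\omega=2+\tau p$.

Consider the following structural equation models with independent errors. Let $U$, $W$ and $M$ be as in the definition of $\mathcal{M}_\pi$, let $Pr(A=1\mid U)=1/\omega(U)$, and draw $Z$ from $\pi$. Then $\omega_1=\omega$ and $\omega_0=\omega/(\omega-1)$, and both are analytic and bounded by 5 on the disc. Fix a smooth non-zero function $\chi$ with $0\le\chi\le1$ and support in $[1,2]$. Let $Y\in\{-1,1\}$ have conditional mean zero if $A=0$, and conditional mean
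\[
\mu_1^\pm(U,M)=\pm\beta\,\chi(M)\,\omega(U)\,\tau p(U)
\]
if $A=1$, where $0<\beta\le4/5$ is a constant. On the support of $\chi$, the density of $M$ given $U=u$ is $e^{u-m}/2$. Hence
\[
\mu_0^\pm(u)=\pm\beta c_\chi e^u\omega(u)\tau p(u),\qquad c_\chi=\tfrac12\int\chi(m)e^{-m}\,dm>0 .
\]

Assumptions \ref{causal} and \ref{sep} hold by construction, and Assumption \ref{compM} holds because the Laplace characteristic function has no zeros. Since $|\omega\tau p|\le5/4$ on the disc, the functions $\omega\tau p$ and $e^u\omega\tau p$ have $\cF_4$ norms bounded by an absolute constant. The mediator follows Example \ref{exadd} with $t=3$. By the formula for divided differences in $\cF_R$ and the smoothness of $\chi$ and $\kappa_m$, we have $\|\Gamma_{j,a}\|_M\le C\beta$. The first step in the proof of Theorem \ref{upper} then gives exact bridges with $\|\theta\|\le C\beta$. For a small enough $\beta$ that depends on neither $k$ nor $\pi$, both laws belong to $\mathcal{M}_\pi$.

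The two observed densities agree when $A=0$. At $(z,w,A=1,m,y)$, their difference is proportional to
\[
y\,\chi(m)e^{-m}\int_{-1}^1\frac{1}{\omega(u)}\,\pi_z(u)(1+wu)\,e^u\,\omega(u)p(u)\,du,
\]
which is zero by (\ref{orth}). On the other hand, again by (\ref{orth}),
\[
\psi^\pm=\pm\tfrac12\beta c_\chi\tau\int_{-1}^1e^u(2+\tau p)p\,du=\pm\tfrac12\beta c_\chi\tau^2 .
\]
The two values are $\beta c_\chi e^{-2C_0k}/4$ apart. An interval with coverage $1-\alpha$ contains both with probability at least $1-2\alpha>1/2$, which gives the term $e^{-c_2k}$.

For the term $n^{-1/2}$, keep everything else fixed and compare $\mu_1\equiv0$ with $\mu_1\equiv\beta' n^{-1/2}$. Constants have mediator bridges with $c=0$, so both laws lie in $\mathcal{M}_\pi$ for a small constant $\beta'$. The Kullback--Leibler divergence between the two samples is at most $\beta'^2$. By Pinsker's inequality, their total variation distance is at most $1/4$ when $\beta'$ is small. Under the first law, the interval then contains both values of $\psi$ with probability at least $1-2\alpha-1/4>1/4$, so its expected length is at least $\beta' n^{-1/2}/4$. Averaging the two lower bounds completes the proof.
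\end{proof}

\end{document}
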